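\documentclass[12pt,reqno]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Dd}{D_\partial}
\newcommand{\InStab}{\mathrm{InStab}}
\newcommand{\Bound}{\mathrm{Bound}}
\newcommand{\one}{\mathbf 1}

\title[The stability theorem for Mapper-type algorithms]{A short proof of the stability theorem for Mapper-type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mapper clusters a dataset separately in each bin of a cover and records how the clusters overlap. Belch\'{\i}, Brodzki, Burfitt and Niranjan measured its instability by the expected disagreement between the outputs on two independent samples. Their stability theorem says that this number, and an upper bound for it in terms of decision boundaries, can be made arbitrarily small by taking large samples.

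We give a short self-contained proof, built from one diagonal argument and one pointwise inequality. It treats all cases of the theorem together and dispenses with several of its hypotheses. Two conditions on which the original proof relies are absent from the original statement. We make them explicit and show that the theorem is false if either is omitted.
\end{abstract}

\maketitle

\section{Introduction}

The Mapper algorithm of Singh, M\'emoli and Carlsson \cite{SMC} summarises a point cloud by a simplicial complex. The data are sorted into overlapping bins, each bin is clustered, and clusters with a point in common span a simplex. Such a summary is of use only if a fresh sample would give much the same answer.

Belch\'{\i}, Brodzki, Burfitt and Niranjan \cite{BBBN} turned this requirement into a number, the \emph{instability} of Mapper. Their main theorem \cite[Theorem 8.5]{BBBN} concerns the case in which each bin is clustered by consistently minimising a quality function with a unique minimiser. If the boundaries of the optimal clusters carry no mass, it asserts that the instability tends to zero, and that an explicit upper bound for it can be made as small as we wish. Our purpose is to give a simpler proof. All numbered references to \cite{BBBN}, and our comments on its hypotheses, refer to the arXiv version of June 2019.

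\subsection{Contributions and related work}

The link between unique minimisers and stable clustering is due to Ben-David, von Luxburg and P\'al \cite{BLP}; see \cite{vL} for a survey. Ben-David and von Luxburg \cite{BL} introduced the boundary distance between clusterings and bounded instability by the mass of a tube around the decision boundary. Other approaches to the stability of Mapper are reviewed in \cite{SST}. We know of no proof of the theorem other than that of \cite{BBBN}.

That proof has two strands. The first extends the tube bound to Mapper, using connectedness of clusters, the triangle inequality for the matching distance and a decomposition of the resulting integrals \cite[Proposition 6.11 and Theorem 7.1]{BBBN}. The second shows that empirical clusterings converge \cite[Proposition 7.4]{BBBN}. It imports two results from \cite[Propositions 1 and 3]{BL}: the space of clusterings is relatively compact, and near-minimisers are close to the minimiser. Ordinary clustering is then handled with a modified bound.

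We keep the two strands, which correspond to the terms of the bound, and shorten each. For the first, we compare the two empirical outputs directly. This gives a pointwise inequality which needs no hypotheses and halves the tube term. For the second, we record only the label, if any, that a clustering takes throughout each set of a countable base. A diagonal argument then produces a limit which is itself a clustering. The space of clusterings is therefore compact, and the statement about near-minimisers becomes the fact that a continuous function on a compact set attains its minimum. No result of \cite{BBBN} or \cite{BL} is used. Diagonalising over a base is borrowed from the classical selection theorem for sequences of sets \cite[\S29]{Kur}, and the passage from compactness to consistency goes back to Wald \cite{Wald}.

The statement in \cite{BBBN} needs two corrections, both concealed in the imported results. Continuity is assumed there for the empirical quality functions, but is used for the limiting ones. Also, relative compactness holds precisely when the interiors of the bins are locally connected, as they are for any bins in $\mathbb R^a$, a convex set, a manifold or a polyhedron. These are the only conditions we add, and no proof can avoid them altogether, since the theorem fails when either is dropped.

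We recall the definition of instability in \S\ref{sec:mapper} and prove compactness in \S\ref{sec:boundary}. The stability theorem is Theorem \ref{thm:main} in \S\ref{sec:stability}. The two corrections are justified in \S\ref{sec:sharp}, which is not needed for the proof.

\section{Mapper functions and their instability}\label{sec:mapper}

The definitions in this section and the next are those of \cite{BBBN}. Let $(\X,D)$ be a metric space with a Borel probability measure $P$ and a cover by Borel sets $U_1,\dots,U_t$, called \emph{bins}. If $P(U_i)>0$, let $P_i$ be $P$ conditioned on $U_i$. Samples are tuples of independent, identically distributed points.

\begin{definition}
A \emph{clustering} of $U\subseteq\X$ is a function $g\colon U\to\{1,\dots,s\}$, taken up to permutations of the labels. Its fibres are the \emph{clusters}. A \emph{Mapper function} $f=(f_1,\dots,f_t)$ consists of a clustering of each bin. Its value at $x\in\X$ is the list of labels $f_i(x)$ over those $i$ with $x\in U_i$.
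\end{definition}

The number $s$ may depend on the bin. Each bin has a \emph{quality function} $Q^i(\,\cdot\,,P_i)$, a real function on the set of all its clusterings. It also has \emph{empirical quality functions} $Q^i_m(\,\cdot\,,Y)$, defined on the clusterings of a sample $Y\in U_i^m$. Let $C^i_m(Y)$ be the minimiser of $Q^i_m(\,\cdot\,,Y)$, extended to $U_i$ by giving each point the label of the first of its nearest sample points. For $m=0$ we take the constant clustering.

Given an $n$-sample from $P$, let $X^i$ be the tuple of its entries in $U_i$, and let $n_i$ be the length of $X^i$. The \emph{empirical Mapper function} $f^n$ has components $f^n_i=C^i_{n_i}(X^i)$.

\begin{definition}
Let $X_1,\dots,X_{2n}$ be a sample from $P$, and let $f^n$ and $g^n$ be the empirical Mapper functions of its two halves. The \emph{instability} is
\[
\InStab(n)=\mathbb E\,D_M(f^n,g^n),\qquad
D_M(f^n,g^n)=\min_\pi\frac1{2n}\sum_{j=1}^{2n}\one_{f^n(X_j)\neq\pi g^n(X_j)},
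\]
where $\pi$ permutes the labels of each bin separately.
\end{definition}

For $t=1$ and $U_1=\X$ this is the instability of ordinary clustering. As in \cite{BBBN}, the distances and quality values computed from a sample are assumed to be random variables.

\section{The boundary distance}\label{sec:boundary}

Closures, interiors and boundaries are taken in $\X$, and $D(x,\emptyset)=\infty$.

\begin{definition}
The \emph{decision boundary} $\partial g$ of a clustering $g$ of $U$ is the closed set consisting of $\partial U$ and the points of the interior $U^\circ$ at which $g$ is not locally constant. For $\gamma\geq0$, the \emph{$\gamma$-tube} of $g$ is
\[
T_\gamma(g)=\{x\in U\mid D(x,\partial g)\leq\gamma\}.
\]
We write $h\triangleleft T_\gamma(g)$ if $g$ and $h$ induce the same partition of $U\setminus T_\gamma(g)$, or equivalently, if they agree there after a permutation of the labels of $h$. The \emph{boundary distance} is
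\[
\Dd(g,h)=\inf\{\gamma>0\mid h\triangleleft T_\gamma(g)\text{ and }g\triangleleft T_\gamma(h)\}\in[0,\infty].
\]
For Mapper functions, $T_\gamma(f)=\bigcup_iT_\gamma(f_i)$ and $\Dd(f,g)=\max_i\Dd(f_i,g_i)$.
\end{definition}

The following elementary facts are known, and we include their verification.

\begin{lemma}\label{lem:basic}
If $\Dd(g,h)\leq\gamma$, then $h\triangleleft T_\gamma(g)$ and every point of $\partial h$ is within $\gamma$ of $\partial g$. Moreover, $\Dd$ satisfies the triangle inequality.
\end{lemma}

\begin{proof}
Any two points outside $T_\gamma(g)$ lie outside $T_{\gamma'}(g)$ for some $\gamma'>\gamma$, so $h\triangleleft T_\gamma(g)$. Hence $h$ is locally constant on the open set $U\setminus T_\gamma(g)$, and $\partial h\subseteq T_\gamma(g)\cup\partial U$. It follows that $T_\beta(h)\subseteq T_{\gamma+\beta}(g)$. So if $\Dd(h,h')\leq\beta$, then $h'\triangleleft T_{\gamma+\beta}(g)$, and symmetrically $g\triangleleft T_{\gamma+\beta}(h')$.
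\end{proof}

As in \cite{BBBN}, clusterings at distance zero are identified when we speak of uniqueness.

\begin{proposition}\label{prop:compact}
Suppose that $\overline U$ is compact and $U^\circ$ is locally connected. Then every sequence $(g_k)$ of clusterings of $U$ has a subsequence which converges in $\Dd$ to a clustering of $U$.
\end{proposition}

\begin{proof}
We may assume $s\geq2$, and we fix a labelling of each $g_k$. Being separable and locally connected, $U^\circ$ has a countable base of nonempty connected open sets. The letter $W$ will denote a member of this base. Put $h[W]=j$ if $h$ has the constant value $j$ on $W$, and $h[W]=0$ if $h$ is not constant on $W$. After passing to a diagonal subsequence, $g_k[W]$ has an eventual value $c(W)$ for every $W$.

For $1\leq j\leq s$, let $V_j$ be the union of all $W$ with $c(W)=j$. These sets are disjoint, since $g_k(x)$ is eventually $j$ for $x\in V_j$. Let $V$ be their union and let $S$ be a countable dense subset of $U$. Define $g=j$ on $V_j$, and for $x\in U\setminus V$ put
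\[
g(x)=\begin{cases}2&\text{if }x\in\overline{V_1}\text{ or }x\in S\setminus\overline V,\\
1&\text{otherwise.}\end{cases}
\]
Then, for each $x\in U^\circ$, we have $g[W]=c(W)$ for all sufficiently small $W\ni x$:
\begin{itemize}
\item If $x\in V_j$, a small $W$ lies inside some $W'$ with $c(W')=j$, and both values are $j$.
\item If $x\in\overline V\setminus V$, then $c(W)=0$, and $W$ meets some $V_j$ with $j\neq g(x)$. So $g[W]=0$.
\item If $x\notin\overline V$, a small $W$ misses $\overline V$, and $c(W)=0$. Thus $W$ is a connected metric space with more than one point, and is uncountable. It meets both $S$ and its complement, so $g[W]=0$.
\end{itemize}

Fix $\gamma>0$. The set $K=\{x\in\overline U\mid D(x,\partial U)\geq\gamma\}$ is a compact subset of $U^\circ$. Cover it by finitely many $W$ of diameter at most $\gamma$ with $g[W]=c(W)$. For large $k$, all of these satisfy $g_k[W]=g[W]$. Let $h$ be either $g$ or $g_k$, and let $x\in U\setminus T_\gamma(h)$. Then $x\in K$, and a member $W$ of the cover containing $x$ misses $\partial h$. As $W$ is connected, $h$ is constant on it. Hence $g_k[W]=g[W]\neq0$, and $g_k(x)=g(x)$. This shows that $\Dd(g_k,g)\leq\gamma$.
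\end{proof}

The limit $g$ is a Borel function on $U$, so nothing changes if only Borel clusterings are admitted.

\section{Mapper stability for large samples}\label{sec:stability}

\begin{remark}\label{rmk:conditions}
We impose the following conditions on every bin of positive mass.
\begin{enumerate}
\item The closure $\overline{U_i}$ is compact and the interior $U_i^\circ$ is locally connected.
\item The function $Q^i(\,\cdot\,,P_i)$ has a unique minimiser $f_i$ and is continuous, or just lower semicontinuous, with respect to $\Dd$.
\item For an $m$-sample $Y$ from $P_i$, both of the differences
\[
Q^i_m(C^i_m(Y),Y)-Q^i(f_i,P_i),\qquad Q^i(C^i_m(Y),P_i)-Q^i_m(C^i_m(Y),Y)
\]
tend to zero in probability as $m\to\infty$.
\item The optimal decision boundary has no mass: $P(U_i\cap\partial f_i)=0$.
\end{enumerate}
The two limits in (3) are the consistency assumptions of \cite[Remark 7.3 and Proposition 7.4]{BBBN}, without uniformity in $P_i$. Condition (4) is part of the definition of a proper pair \cite[Definition 8.3]{BBBN}. We do not ask that the bins, or the clusters of $f_i$ and $f_i^n$, be connected.
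\end{remark}

When all bins have positive mass, put $f=(f_1,\dots,f_t)$. The bound considered in \cite{BBBN} is
\[
\Bound(n,\gamma)=2P(T_\gamma(f))+2P\big(\Dd(f^n,f)>\gamma\big)+2P(n_i=0\text{ for some }i).
\]

\begin{theorem}\label{thm:main}
Under the conditions of Remark \ref{rmk:conditions}, $\InStab(n)\to0$ as $n\to\infty$. If every bin has positive mass, then for each $\epsilon>0$ there are $\gamma>0$ and $N$ such that
\begin{equation}\label{eq:main}
0\leq\InStab(n)\leq\Bound(n,\gamma)\leq\epsilon\qquad\text{for all }n\geq N.
\end{equation}
\end{theorem}

\begin{proof}
A bin of mass zero almost surely contains no sample point, so it has no effect on $D_M$. We shall not use the fact that the bins cover $\X$. We may therefore discard such bins, and it is enough to prove \eqref{eq:main}.

If $f^n$ and $g^n$ are both within $\gamma$ of $f$, then by Lemma \ref{lem:basic} they can be relabelled, bin by bin, so that both equal $f$ outside $T_\gamma(f)$. Since always $D_M\leq1$, every sample satisfies
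\[
D_M(f^n,g^n)\leq\frac1{2n}\sum_{j=1}^{2n}\one_{X_j\in T_\gamma(f)}+\one_{\Dd(f^n,f)>\gamma}+\one_{\Dd(g^n,f)>\gamma}.
\]
Taking expectations gives, for all $n\geq1$ and $\gamma\geq0$,
\begin{equation}\label{eq:tube}
\InStab(n)\leq P(T_\gamma(f))+2P\big(\Dd(f^n,f)>\gamma\big)\leq\Bound(n,\gamma).
\end{equation}

As $\gamma\downarrow0$, the tubes $T_\gamma(f)$ decrease to $\bigcup_i(U_i\cap\partial f_i)$, which is null by (4). Fix $\gamma>0$ with $P(T_\gamma(f))\leq\epsilon/4$. It remains to show that the other two terms of the bound tend to zero.

The set $\{g\mid\Dd(g,f_i)\geq\gamma\}$ is closed, hence compact by Proposition \ref{prop:compact}. By (2), there is therefore a $\xi>0$ such that $Q^i(g,P_i)\geq Q^i(f_i,P_i)+\xi$ on this set. Adding the two differences in (3) shows that $Q^i(C^i_m(Y),P_i)\to Q^i(f_i,P_i)$ in probability, so
\[
r_i(m):=P_i^m\big(\Dd(C^i_m(Y),f_i)>\gamma\big)\longrightarrow0.
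\]
Given $n_i=m$, the tuple $X^i$ is an $m$-sample from $P_i$. Also $n_i\to\infty$ in probability, since $P(U_i)>0$. Hence, by bounded convergence,
\[
P\big(\Dd(f^n,f)>\gamma\big)+P(n_i=0\text{ for some }i)\leq\sum_{i=1}^t\mathbb E\big(r_i(n_i)+\one_{n_i=0}\big)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
Inequality \eqref{eq:tube} uses none of the conditions and sharpens \cite[Theorem 7.1]{BBBN}. Theorem \ref{thm:main} also contains the supplementary cases of \cite[Theorem 8.5]{BBBN}.
\begin{itemize}
\item Bins of mass zero are allowed in the statement.
\item So is ordinary clustering, with $t=1$ and $U_1=\X$. There is no need to assume that at least two clusters are returned.
\item Suppose that $\X\subseteq\mathbb R^a$ and that only the support of $P$ is bounded. The convention of \cite[Remark 6.9 and the proof of Theorem 8.5]{BBBN} is to replace $\X$ by the closure of a bounded subset containing the support, so that $\Dd$, and with it the hypotheses, refer to the new space. Intersecting the bins with this space almost surely changes neither the sample points in them nor their labels. It makes their closures compact, as (1) requires.
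\end{itemize}
\end{remark}

\section{On the sharpness of the hypotheses}\label{sec:sharp}

Local connectedness in (1) and continuity in (2) are the two conditions not printed in \cite{BBBN}. The second is used there in the proof of Proposition 7.4. The first is equivalent to the relative compactness asserted in \cite[Proposition 6.11(3)]{BBBN}, by Proposition \ref{prop:compact} and the following converse.

\begin{proposition}
If $s\geq2$, $\overline U$ is compact and $U^\circ$ is not locally connected, then some sequence of clusterings of $U$ has no Cauchy subsequence.
\end{proposition}

\begin{proof}
Some open set $G\subseteq U^\circ$ contains a point $x$ which is not interior to its component in $G$. Take a closed ball $B\subseteq G$ of radius $3r>0$ about $x$, and points $x_k\to x$ of $B$ outside the component of $x$ in $B$. In a compact Hausdorff space, the component of a point is the intersection of the clopen sets containing it \cite[Theorem 6.1.23]{Eng}. So some clopen subset $A_k$ of $B$ contains $x_k$ but not $x$. Let $g_k$ be $2$ on $A_k$ and $1$ on the rest of $U$. Then $D(x,\partial g_k)\geq3r$. For fixed $k$ and all large $l$, the points $x$ and $x_l$ lie outside $T_r(g_k)$ and in one cluster of $g_k$, whereas $g_l$ separates them. Thus $\Dd(g_k,g_l)>r$.
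\end{proof}

The theorem itself also fails without either condition, even if the $Q^i_m$ are continuous as \cite[Remark 7.3]{BBBN} requires. Here clusterings of samples are compared through their extensions to the bin.

\begin{example}
Let $s=2$ and $\X=U_1\cup U_2\subseteq\mathbb R^2$. The bin $U_1$ is either the segment $[0,1]\times\{1\}$ or the comb
\[
\big([0,1]\times\{0\}\big)\cup\big(\{0,\tfrac12,\tfrac14,\tfrac18,\dots\}\times[0,1]\big).
\]
The bin $U_2$ is a single point outside $U_1$, with zero quality functions. Both bins have mass $\frac12$, and $P_1$ gives mass $2^{-k}$ to $p_k=(2^{-k},1)$ for $k\geq1$. The bins are compact and connected, and have empty boundary.

Let $A$ be the set of numbers in $(0,1)$ which are not powers of $2$. For $a\in A$, let $h_a$ be the clustering which cuts $U_1$ along the vertical line $z_1=a$. Its clusters are connected, and its boundary is one point, of mass zero. Let $e_m$ be $0$ for even $m$ and $1$ for odd $m$, and put
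\[
Q^1_m(g,Y)=\frac1m\max_{z\in\partial g}|z_1-e_m|,
\]
with the value $2/m$ if $\partial g=\emptyset$. This is continuous by Lemma \ref{lem:basic}. Every sample from the support of $P_1$ has a unique minimiser. If the sample has at least two distinct points, this minimiser splits off the leftmost one when $m$ is even and the rightmost one when $m$ is odd. So, with probability tending to one, $C^1_m(Y)$ is $h_{3/8}$ for odd $m$, while for even $m$ it is some $h_a$, where $a\to0$ in probability.

In each case we now choose $Q^1\geq0$, independent of the measure, which vanishes only at $h_{3/8}$ and satisfies $Q^1(h_a)\leq a$. Conditions (3) and (4) then hold. The first limit in (3) is uniform over all measures, since $0\leq Q^1_m\leq2/m$.
\begin{itemize}
\item[(a)] On the segment, put $Q^1(h_{3/8})=0$, $Q^1(h_a)=a$ for the other $a\in A$, and $Q^1=1$ elsewhere. Only the continuity requirement in (2) fails.
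\item[(b)] On the comb, take the continuous function
\[
Q^1(g)=\min\Big\{1,\ \Dd(g,h_{3/8}),\ \inf_{a\in A}\big(a+\Dd(g,h_a)\big)\Big\}.
\]
If $a<2^{-k}<b$, then $h_a$ separates $(0,1)$ from $p_k$ and $h_b$ does not, so $\Dd(h_a,h_b)\geq1$. Hence no sequence $h_a$ with $a\to0$ converges, and the infimum is never zero. Only local connectedness fails.
\end{itemize}

In both cases, the values of $n_1$ for the two samples have opposite parity with probability $\frac12$. Outside an event of vanishing probability, one output then separates $p_1$ from $p_2$ and the other does not. Under any relabelling they disagree at one of these two points, each of which has $P$-mass at least $\frac18$. By the law of large numbers, $\liminf_n\InStab(n)\geq\frac1{16}$. Both conclusions of Theorem \ref{thm:main} therefore fail.
\end{example}

\section{Conclusions}

The stability theorem for Mapper rests on two facts. Two outputs close to the optimal one agree with each other outside its tube, and the clusterings of a bin form a compact space. The overlaps between bins call for nothing more than a union bound. Like the original argument, this one gives no rate of convergence, and it leaves the conditions on the quality functions to be checked for each clustering procedure.

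\begin{thebibliography}{9}

\bibitem{BBBN}
F.~Belch\'{\i}, J.~Brodzki, M.~Burfitt and M.~Niranjan.
A numerical measure of the instability of Mapper-type algorithms.
arXiv:1906.01507, June 2019. Published in \emph{Journal of Machine Learning Research}, 21(202):1--45, 2020.

\bibitem{BL}
S.~Ben-David and U.~von Luxburg.
Relating clustering stability to properties of cluster boundaries.
In \emph{COLT 2008}, pages 379--390. Omnipress, 2008.

\bibitem{BLP}
S.~Ben-David, U.~von Luxburg and D.~P\'al.
A sober look at clustering stability.
In \emph{COLT 2006}, pages 5--19. Springer, 2006.

\bibitem{Eng}
R.~Engelking.
\emph{General Topology}. Heldermann, revised edition, 1989.

\bibitem{Kur}
K.~Kuratowski.
\emph{Topology}, volume I. Academic Press, 1966.

\bibitem{SST}
A.~Sen, S.~Singh and S.~P. Tiwari.
A three axis evaluation framework for Mapper algorithms.
arXiv:2606.21688, 2026.

\bibitem{SMC}
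G.~Singh, F.~M\'emoli and G.~Carlsson.
Topological methods for the analysis of high dimensional data sets and 3D object recognition.
In \emph{Eurographics Symposium on Point-Based Graphics}, 2007.

\bibitem{vL}
U.~von Luxburg.
Clustering stability: an overview.
\emph{Foundations and Trends in Machine Learning}, 2(3):235--274, 2010.

\bibitem{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\end{thebibliography}

\end{document}
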